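# On Vertex-Free LMIs with Arbitrarily Small Conservatism for Quadratic Stability and Performance of SISO Interval Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common Lyapunov condition for a single-input-single-output (SISO) interval plant of order $n$ consists of $4^n$ linear matrix inequalities (LMIs), one per extreme model. This paper shows that, for every $\varepsilon\in(0,1]$, they can be replaced by one LMI and $(4n)^{O(\varepsilon^{-12})}$ scalar linear inequalities, with a loss of at most a factor $1+\varepsilon$ in the uncertainty radius. Consequently, for fixed $\varepsilon$, a convex problem of polynomial size gives a controller of order $n-1$ whose quadratic stability margin is within this factor of that of any proper linear time-invariant controller. For a given central polynomial, a similar result holds for fixed-order design with finite frequency gain bounds, where the bounds are also relaxed by $1+\varepsilon$. The exact problem is intractable: deciding the quadratic stability of a single interval polynomial is coNP-hard. The interval structure is also needed, since for general real perturbation directions the worst-case loss of the proposed conditions is $\sqrt{\pi/2}$ at every fixed level.

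## I. Introduction

Interval uncertainty in the coefficients of a transfer function is one of the basic models of robust control. For constant coefficients, Kharitonov's theorem [2] and its extensions [3] decide stability from a number of polynomials or segments that does not depend on the order. Many convex design methods rest instead on quadratic stability, in which one Lyapunov matrix serves the whole family and therefore also covers time-varying coefficients [4], [5]. The standard test then imposes one LMI at each vertex of the parameter box.

Much effort has gone into avoiding this enumeration. Vertex reduction still leaves exponentially many LMIs [6]. Full-block multipliers [7] and polynomial certificates [8] can be exact, but at a size that grows exponentially with the number of parameters. The matrix cube theorem of Ben-Tal and Nemirovski [9] gives a condition of polynomial size that loses at most $\pi/2$ for perturbations of rank two. Hardness is known for general interval matrices and matrix polytopes [10], [11], but those results do not cover interval polynomials.

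In fixed-order design, the vertex conditions are made convex by a central polynomial [12], [13], which can itself be a source of conservatism [14]. Ma, Zhu, Tomizuka and Lee [1] combine this approach with the generalized KYP lemma [15]. They replace all vertex conditions by five LMIs with diagonal scalings, which they state to be necessary and sufficient. Diagonal scalings are sufficient, but Section VI shows that they are not necessary. This leaves open the question behind [1]: can the extreme models of an interval plant be removed without losing what they certify?

This work proves that they can be removed with an arbitrarily small loss (Theorems 3–7), and that an exact test in polynomial time would imply P = NP (Theorem 10). The diagonal scaling is replaced by a sum of multipliers, each involving at most $k$ parameters. The value of $k$ needed for a given accuracy does not depend on the plant, the controller or their orders. The reason is that the derivatives of a stationary signal are always close to a union of small, mutually orthogonal groups of directions (Theorem 1).

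Several tools are borrowed. Local consistency follows Sherali and Adams [16], and the rounding of locally consistent solutions under low-rank assumptions appears in [17]. The deletion of every $L$th layer is Baker's technique [18]. The Gaussian estimate is a variant of Nesterov's [19], and the hardness proof uses code-based secret sharing [20].

Section II gives the preliminaries. Sections III and IV treat stability and performance. Section V establishes the limits of these results, Section VI gives an example, and Section VII concludes.

**Notations:** $\mathrm{He}(M)=M+M^*$, $j=\sqrt{-1}$, and $\mathbb E$ denotes expectation. Hilbert spaces are complex, with inner products linear in the first argument. A polynomial is identified with its row of coefficients in ascending order, padded with zeros when needed.

## II. Preliminaries

### A. Problem statement

The plant is $b_\delta/a_\delta$, where

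$$
a_\delta=s^n+\sum_{i=0}^{n-1}(a_i^c+ra_i^d\delta_{ai})s^i,\qquad
b_\delta=\sum_{i=0}^{n-1}(b_i^c+rb_i^d\delta_{bi})s^i .
$$

Here $\delta\in[-1,1]^{2n}$, and $r>0$ is the *radius*. A controller of order $m$ is $y/x$, with $x$ monic of degree $m$ and $\deg y\le m$. The characteristic polynomial is monic of degree $N=n+m$:

$$
\chi_\delta=a_\delta x+b_\delta y=\chi_0+r\delta^TZ, \tag{1}
$$

where the rows of $Z$ are $a_i^ds^ix$ and $b_i^ds^iy$. The loop is *quadratically stable* if the companion matrices $A_\delta$ of $\chi_\delta$ satisfy $\mathrm{He}(PA_\delta)\prec0$ for one $P\succ0$. An interval polynomial is the case $x=1$, $y=0$.

Fix a degree bound $\nu$. Put $E_0=[I_\nu\ \ 0]$ and $E_1=[0\ \ I_\nu]$, each with $\nu+1$ columns. For Hermitian $P$, define

$$
\mathcal D(P)=\mathrm{He}(E_0^TPE_1).
$$

If $\xi=(f,\dot f,\dots,f^{(\nu)})$, then $\xi^*\mathcal D(P)\xi$ is the time derivative of $(E_0\xi)^*P(E_0\xi)$. When $\xi$ has additional coordinates, $\mathcal D(P)$ is padded with zeros.

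Every condition below is described by a triple $(Q,h,Z)$, where $Q$ is Hermitian, $h$ is a row, and $Z$ has $\ell$ rows. The triple passes the *vertex test* if

$$
Q+\mathrm{He}(h^*\sigma^TZ)\succ0\qquad\text{for all }\sigma\in\{\pm1\}^\ell. \tag{2}
$$

By convexity, (2) extends to the whole cube. In particular, $Q\succ0$.

The matrix $Z$ has *interval structure* if there are two real polynomials $x,y$ such that each row is $ws^ex$ or $ws^ey$, of degree at most $\nu$. The real number $w$ and the exponent $e$ may depend on the row.

For $k\ge1$, let $\mathcal M_k$ be the cone of sums $\sum_S\Pi_S$ over sets $S\subset\{1,\dots,\ell\}$ with $|S|\le k$. Each $\Pi_S$ is Hermitian, is supported on the rows and columns $\{0\}\cup S$, and satisfies

$$
\begin{bmatrix}1\\ \sigma\end{bmatrix}^T\Pi_S\begin{bmatrix}1\\ \sigma\end{bmatrix}\ge0\qquad\text{for all }\sigma\in\{\pm1\}^\ell .
$$

Sets of size $\min(k,\ell)$ suffice, so at most $(2\ell)^k$ scalar linear inequalities are involved. Let $\mathcal M_0\subset\mathcal M_1$ consist of the real matrices $\mathrm{diag}(\sum_iR_i,-R_1,\dots,-R_\ell)$. These correspond to the diagonal scalings of [1].

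The triple passes the *level-$k$ test* if, for some $\Pi\in\mathcal M_k$,

$$
\begin{bmatrix}Q&Z^*\\ Z&0\end{bmatrix}-
\begin{bmatrix}h&0\\0&I\end{bmatrix}^*\Pi\begin{bmatrix}h&0\\0&I\end{bmatrix}\succ0. \tag{3}
$$

Evaluating (3) at $(\xi,\sigma h\xi)$ shows that it implies (2). For fixed $h$, it is an LMI in $(Q,Z,\Pi)$. It is preserved when the triple is replaced by $(T^*QT,hT,ZT)$ with $T$ injective. For real data, solutions can be made real by taking real parts.

The objective is to bound the gap between (2) and (3) independently of all dimensions.

### B. Frequency range characterization

As in [15], a low, middle or high frequency range $\Omega$ is described by $[\,-j\omega\ \ 1\,]\Psi[\,j\omega\ \ 1\,]^T\ge0$, with $\Psi$ Hermitian. The matrix $\Psi$ is real for low and high ranges. For $G\succ0$, put

$$
\mathcal B_\Omega(G)=\begin{bmatrix}E_1\\E_0\end{bmatrix}^T(\Psi\otimes G)\begin{bmatrix}E_1\\E_0\end{bmatrix}.
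$$

At $\xi=(1,j\omega,\dots,(j\omega)^\nu)$ with $\omega\in\Omega$, the form $\mathcal D(P)$ vanishes and $\mathcal B_\Omega(G)$ is nonnegative.

### C. Auxiliary lemmas

Vectors $\xi_0,\dots,\xi_\nu$ in a Hilbert space are *stationary* if

$$
\langle\xi_{a+1},\xi_b\rangle+\langle\xi_a,\xi_{b+1}\rangle=0,\qquad 0\le a,b<\nu. \tag{4}
$$

Equivalently, their Gram matrix $H_{ab}=\langle\xi_a,\xi_b\rangle$ satisfies $\mathrm{tr}(H\mathcal D(P))=0$ for all $P$.

**Lemma 1.** Linearly independent stationary vectors have the same Gram matrix as the functions $(j\omega)^a$ in $L^2(\mu)$, for some finitely supported positive measure $\mu$ on $\mathbb R$.

**Proof of Lemma 1:** By (4), $(j^{b-a}H_{ab})$ is a real positive definite Hankel matrix. Every such matrix is the moment matrix of a finitely supported positive measure [21]. ∎

**Lemma 2.** If $g$ is standard normal and $\alpha,\beta\in\mathbb R$, then $\mathbb E|\alpha+\beta g|\ge\sqrt{2/\pi}\sqrt{\alpha^2+\beta^2}$.

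**Proof of Lemma 2:** It suffices to take $\beta=1$. The even function $F(\alpha)=\mathbb E|\alpha+g|$ has $F'(0)=0$, and $F'$ is concave on $[0,\infty)$. Hence $F(\sqrt\tau)$ is concave in $\tau$. For an independent copy $g'$, Jensen's inequality gives $F(\alpha)\ge\mathbb E|\alpha g'+g|$, which is the stated bound. ∎

The *weight* of a finite family of vectors is the sum of their norms. Its *width* is the least number of vectors of which all its members are real multiples. The *cost* of moving vectors is the sum of the distances moved.

**Lemma 3.** Consider mutually orthogonal families of total weight $W$, a subspace $U$ of dimension at most $d$, and a positive integer $L$. Keep the $dL^2$ heaviest families fixed. The others can be moved into a larger space by one linear isometry, at cost at most $\sqrt2W/L$, so that they become orthogonal to $U$ and to the fixed families.

**Proof of Lemma 3:** Let the other families have weights $W_b\le W/(dL^2)$, and let $P_b$ project onto their individual spans. Let $V$ be their joint span and $E$ the projection of $U$ onto $V$. Use the map

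$$
v\mapsto(v-P_Ev)\oplus P_Ev,
$$

with the second component in a new orthogonal copy of $E$. Its range has the required orthogonality. Since $\sum_b\|P_EP_b\|^2\le\mathrm{tr}\,P_E\le d$, the cost is at most

$$
\sqrt2\sum_bW_b\|P_EP_b\|\le\Big(2d\sum_bW_b^2\Big)^{1/2}\le\sqrt2W/L. \qquad ∎
$$

Let $u$ be a unit vector. Unit vectors $p_1,\dots,p_\ell$ are *$k$-consistent* with $u$ if, whenever $|S|\le k$, the Gram matrix of $(u,(p_i)_{i\in S})$ equals that of $(1,(\sigma_i)_{i\in S})$ for some random signs. For vectors $z_1,\dots,z_\ell$, define

$$
W=\sum_i\|z_i\|,\qquad
\psi=\sum_i|\mathrm{Re}\langle z_i,p_i\rangle|,\qquad
\phi=\sup_J\sum_i\mathbb E|\mathrm{Re}\,Jz_i|. \tag{5}
$$

The supremum is over linear contractions $J$ into $L^2$ of a probability space with $Ju=1$.

**Lemma 4.** Let $Q\succ0$, and suppose that $(Q+\mathcal D(\Delta),h,Z)$ fails the level-$k$ test for every Hermitian $\Delta$. Then there is a column $\xi$ of vectors in a finite-dimensional Hilbert space, with Gram matrix $H$, and there are vectors $p_i$, with the following properties. Here $u=h\xi$ and $z=Z\xi$.

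(a) The vectors $\xi_0,\dots,\xi_\nu$ are stationary, $\|u\|=1$, and the $p_i$ are $k$-consistent with $u$.

(b) $0<\mathrm{tr}(QH)\le2\psi$.

(c) If $(Q',h,RZ)$ passes the vertex test with $R>0$, then $\mathrm{tr}(Q'H)\ge2R\phi$.

For real data, all inner products can be taken real.

**Proof of Lemma 4:** Separate the possible left sides of (3) from the positive definite cone. This gives a nonzero positive semidefinite matrix whose trace pairing with each of them is nonpositive. For real data, take its real part. Regard it as the Gram matrix of $(\xi,p)$.

Varying $\Delta$ gives (4). Varying $\Pi\in\mathcal M_0$ gives $\|p_i\|=\|u\|$. Varying $\Pi_S$ and using Farkas' lemma shows that each local Gram matrix is a nonnegative combination of the matrices $[1;\sigma_S][1;\sigma_S]^T$. Taking $\Delta=0$ and $\Pi=0$ gives $\mathrm{tr}(QH)\le2\psi$.

If $u=0$, then $p=0$ and hence $H=0$, which is excluded. Normalizing $u$ proves (a) and (b).

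For (c), put $\xi'=J\xi$. Then $h\xi'=1$ and $\mathbb E\,\xi'\xi'^*\preceq H$. Choosing the vertex separately at each outcome gives $\xi'^*Q'\xi'\ge2R\sum_i|\mathrm{Re}\,Jz_i|$. Take expectations and use $Q'\succ0$. ∎

## III. Quadratic stability characterization via local multipliers

Theorems 1 and 2 show that $\psi$ cannot be much larger than $\phi$ under interval structure. The stability conditions are then derived from them.

**Theorem 1.** There is an absolute integer constant $c_0$ with the following property. Let $\xi$ be stationary, let $Z$ have interval structure, and put $z=Z\xi$. For any vector $u$ and integer $L\ge2$, the $z_i$ can be moved into a larger space, at cost at most $9W/L$, so that they form mutually orthogonal groups $\mathcal G_0,\mathcal G_1,\dots$. Each group has width at most $c_0L^{12}$, and all groups except $\mathcal G_0$ are orthogonal to $u$.

**Proof of Theorem 1:** Assume $W>0$. Add to $\xi$ a small multiple of a linearly independent stationary sequence in an orthogonal space. By Lemma 1, the resulting vectors can be identified with $(j\omega)^a$. Enlarge the space to contain $L^2(\mu)$, and move any atom at zero slightly.

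These operations change the $z_i$ arbitrarily little. It therefore suffices to achieve the cost $(6+2\sqrt2)W/L$ in this setting. No step below increases a norm.

Put $t=|\omega|>0$. Each $z_i$ associated with $x$ is a real multiple of

$$
t^e\,(j\,\mathrm{sgn}\,\omega)^{e\bmod2}\,x(j\omega). \tag{6}
$$

Steps 1–3 are applied to $x$ and, separately, to $y$. A polynomial that vanishes on the support contributes only zero vectors and is ignored.

*Step 1: Runs of exponents.* Let $\mu_e$ be the probability measure proportional to $t^{2e}|x(j\omega)|^2\mu$. Define

$$
\alpha_e=\min\{\tau:\mu_e(t\le\tau)\ge L^{-2}\},\qquad
\beta_e=\max\{\tau:\mu_e(t\ge\tau)\ge L^{-2}\}.
$$

Then $\alpha_e\le\beta_e$, and the mass outside $I_e=[\alpha_e,\beta_e]$ is at most $2L^{-2}$. The density of $\mu_{e+1}$ relative to $\mu_e$ increases with $t$, so both endpoints are nondecreasing in $e$.

Partition the exponents into consecutive *runs*. A run starting at $e_0$ contains all $e\ge e_0$ with $\alpha_e\le\beta_{e_0}$. All its intervals contain $\tau=\beta_{e_0}$.

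Intervals from nonadjacent runs are disjoint. Indeed, if $e$ precedes a run starting at $e_1$ and $e'$ follows that run, then $\beta_e\le\beta_{e_1}<\alpha_{e'}$.

*Step 2: Few directions in a run.* Within one run, put $f_e=(t/\tau)^ex(j\omega)$ and

$$
A_e=\int_{t\ge\tau}|f_e|^2d\mu,\qquad B_e=\int_{t\le\tau}|f_e|^2d\mu .
$$

Both lie between $L^{-2}\|f_e\|^2$ and $\|f_e\|^2$, so $|\log(A_e/B_e)|\le2\log L$. Divide this range into $\lceil4L^2\log L\rceil$ pieces of length at most $L^{-2}$.

The sequence $A_e$ is nondecreasing and $B_e$ is nonincreasing. If $e<e'$ fall in the same piece, then

$$
\begin{aligned}
\|f_{e'}-f_e\|^2&\le(A_{e'}-A_e)+(B_e-B_{e'})\\
&\le A_{e'}\log\frac{A_{e'}}{A_e}+B_e\log\frac{B_e}{B_{e'}}\\
&\le L^{-2}\max(\|f_e\|^2,\|f_{e'}\|^2).
\end{aligned}
$$

The first line uses $(\sqrt a-\sqrt b)^2\le|a-b|$. Thus the normalized functions differ by at most $2/L$.

For each piece and parity, choose one exponent $e$, normalize (6), and set it to zero for $t\notin I_e$. Replace every corresponding $z_i$ by $\pm\|z_i\|$ times this representative. The total cost is at most $4W/L$, and each run now has width $O(L^2\log L)$.

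*Step 3: Disjoint blocks.* Set to zero the vectors in every $L$th run, choosing the residue class of least weight. This costs at most $W/L$ in total. The remaining consecutive runs form *blocks* of width at most

$$
K=O(L^3\log L).
$$

By Step 1, the $x$-blocks are supported on pairwise disjoint intervals of the $t$-axis. The same holds for the $y$-blocks.

*Step 4: Combining the two polynomials.* Call a block a *leaf* if its interval is contained in that of a block of the other polynomial, called its parent. If the two intervals are equal, only the $y$-block is a leaf. A parent is never a leaf, and the intervals of all leaves are pairwise disjoint.

Among the other blocks, no interval contains another. Their left and right endpoints therefore occur in the same order. Each point belongs to at most two of these intervals, so only consecutive ones can meet.

Set to zero every $L$th of these blocks together with its leaves, again at cost at most $W/L$. What remains splits into chains with disjoint supports. Each chain contains fewer than $L$ non-leaves, together with their leaves.

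In each chain, apply Lemma 3 to the leaves, with $U$ the span of the non-leaves and $d=LK$. Use separate new dimensions for different chains, and merge the fixed leaves with the non-leaves. At total cost at most $\sqrt2W/L$, this gives mutually orthogonal groups of width at most $LK+L^3K^2$.

*Step 5: The vector $u$.* Apply Lemma 3 to all these groups with $U=\mathbb Cu$ and $d=1$. Merge the fixed groups and the zero vectors into $\mathcal G_0$. This costs at most $\sqrt2W/L$. Every width is now at most

$$
L^2(LK+L^3K^2)=O(L^{11}\log^2L)=O(L^{12}). \qquad ∎
$$

**Theorem 2.** In the setting of Theorem 1, let $\|u\|=1$ and let the $p_i$ be $k$-consistent with $u$, where $k\ge c_0L^{12}$. Then

$$
\psi\le\phi+18W/L. \tag{7}
$$

**Proof of Theorem 2:** Let $z_i'$ be the moved vectors. In a group $\mathcal G_g$, they lie on at most $k$ real lines. For each line, with unit vector $v$, choose among its indices one that maximizes $|\mathrm{Re}\langle v,p_i\rangle|$. Let $S_g$ be the set of chosen indices.

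Consistency gives an isometry from $\mathrm{span}\{u,p_i:i\in S_g\}$ into $L^2$ of a probability space, taking $u$ to $1$ and $p_i$ to a random sign $\sigma_i$. Let $J_g$ be the orthogonal projection onto that span followed by this isometry. Then, for all $v$,

$$
\mathbb E\,J_gv=\langle v,u\rangle,\qquad
\mathbb E\,\sigma_iJ_gv=\langle v,p_i\rangle\quad(i\in S_g). \tag{8}
$$

Let $P_0$ project onto the span of $u$ and $\mathcal G_0$. For $g\ge1$, let $P_g$ project onto the span of $\mathcal G_g$. On the product of the probability spaces, put

$$
J=\sum_gJ_gP_g .
$$

The terms of $Jv$ are independent, and those with $g\ge1$ have mean zero by (8). They are therefore orthogonal. Hence $J$ is a contraction, and $Ju=1$.

By (8) and the choice of $S_g$, every index $i$ satisfies $\mathbb E|\mathrm{Re}\,Jz_i'|\ge|\mathrm{Re}\langle z_i',p_i\rangle|$. Sum over $i$. Returning from $z_i'$ to $z_i$ changes each side by at most $9W/L$. ∎

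From now on, $0<\varepsilon\le1$ and

$$
L=\lceil32/\varepsilon\rceil,\qquad k_\varepsilon=c_0L^{12}.
$$

**Theorem 3.** Let $Q,h,Z$ be real.

(a) If $(Q,h,\sqrt{\pi/2}\,Z)$ passes the vertex test, then $(Q+\mathcal D(\Delta),h,Z)$ passes the level-$0$ test for some real symmetric $\Delta$.

(b) If $Z$ has interval structure and $(Q,h,(1+\varepsilon)Z)$ passes the vertex test, then $(Q+\mathcal D(\Delta),h,Z)$ passes the level-$k_\varepsilon$ test for some real symmetric $\Delta$.

**Proof of Theorem 3:** Suppose that the conclusion fails, and apply Lemma 4 with real inner products. Complete $u$ to a real orthonormal basis. Map $u$ to $1$ and the other basis vectors to independent standard normal variables. Lemma 2 then gives $W\le\sqrt{\pi/2}\,\phi$.

If the vertex test holds for $RZ$, Lemma 4 gives $R\phi\le\psi$. Also $\phi>0$, because $0<\psi\le W$.

In (a), strictness permits some $R>\sqrt{\pi/2}$, which contradicts $\psi\le W$. In (b), Theorem 2 gives $\psi\le(1+23/L)\phi$, which contradicts $R=1+\varepsilon$. ∎

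The correction $\mathcal D(\Delta)$ is absorbed by the Lyapunov matrix. Take $\nu=N-1$ and write $A_\delta=A_0-re_N\delta^TZ$, where $e_N$ is the last coordinate vector.

**Theorem 4.** Fix a controller, and consider the LMI in a real matrix $V\succ0$ requiring that

$$
\big(-\mathrm{He}(A_0V),\ e_N^T,\ rZV\big) \tag{9}
$$

pass the level-$k_\varepsilon$ test. Its feasibility implies quadratic stability at radius $r$. Conversely, quadratic stability at radius $(1+\varepsilon)r$ implies its feasibility.

**Proof of Theorem 4:** The vertex test for (9) reads $\mathrm{He}(A_\sigma V)\prec0$, which proves the first claim.

For the second, let $P$ be a common Lyapunov matrix. Apply Theorem 3(b) to $(-\mathrm{He}(PA_0),e_N^TP,rZ)$, and put $P'=P-\mathrm{diag}(\Delta,0)$. Since $E_0A_0=E_1$,

$$
-\mathrm{He}(P'A_0)=-\mathrm{He}(PA_0)+\mathcal D(\Delta),\qquad e_N^TP'=e_N^TP .
$$

The first of these matrices is positive definite and $A_0$ is Hurwitz, so $P'\succ0$. Congruence by $V=(P')^{-1}$ gives (9). ∎

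For synthesis, consider the state $\zeta=(Y_0,\dots,Y_{n-1},U_0,\dots,U_{n-2})$ and the input $U_{n-1}$, with

$$
\dot Y_i=Y_{i+1},\quad \dot U_i=U_{i+1}\quad(i\le n-2),\qquad
\dot Y_{n-1}=-\sum_{i=0}^{n-1}(a_iY_i+b_iU_i).
$$

Here $a_i,b_i$ are the uncertain coefficients. Write this system as

$$
\dot\zeta=A\zeta+BU_{n-1}-r\,e\,\delta^T(C\zeta+DU_{n-1}),
$$

where $e$ is the coordinate vector of $Y_{n-1}$ and the last bracket lists $a_i^dY_i$ and $b_i^dU_i$. The change of variables below is that of [5].

**Theorem 5.** Consider the LMI in real $X\succ0$ and $F$ requiring that

$$
\big(-\mathrm{He}(AX+BF),\ e^T,\ r(CX+DF)\big) \tag{10}
$$

pass the level-$k_\varepsilon$ test.

(a) Every solution yields a controller of order $n-1$ that quadratically stabilizes the plant at radius $r$.

(b) If a controller of any order quadratically stabilizes the plant at radius $(1+\varepsilon)r$, then the LMI is feasible.

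**Proof of Theorem 5:** For a controller $y/x$, let $T$ have the rows $s^ix$ for $i\le n-1$ and $s^iy$ for $i\le n-2$. Let $\gamma$ be the row $s^{n-1}y$. All these rows have length $N$. Reduction modulo $\chi_0$ gives

$$
TA_0=AT+B\gamma,\qquad Te_N=e,\qquad Z=CT+D\gamma. \tag{11}
$$

If $x,y$ are coprime and $m\ge n-1$, the rows of $T$ are independent. Indeed, $\alpha x+\beta y=0$ with $\deg\beta\le n-2$ forces $x\mid\beta$, and hence $\alpha=\beta=0$.

For (a), define the coefficients of the controller by

$$
FX^{-1}=[\,y_0\ \cdots\ y_{n-1}\ \ {-x_0}\ \cdots\ {-x_{n-2}}\,].
$$

By strictness, $y_0$ can be perturbed to make $x,y$ coprime. Then $T$ is invertible, and the identity $xy=yx$ gives $\gamma=FX^{-1}T$. By (11), the vertex test for (10) says that $\mathrm{He}(TA_\sigma T^{-1}X)\prec0$ for every $\sigma$.

For (b), multiplying $x$ and $y$ by $s+1$ preserves quadratic stability. In coordinates independent of $\delta$, this operation appends the equation $\dot f=-f+g$, where $g$ is the first coordinate of the old state. A small multiple of $f^2$ can then be added to the Lyapunov function.

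Thus assume $m\ge n-1$, and perturb $y_0$ to obtain coprimeness. Take $V$ from Theorem 4. By (11), congruence of (9) by the injective matrix $T^T$ gives (10), with $X=TVT^T$ and $F=\gamma VT^T$. ∎

## IV. Performance characterization with finite frequency gain bounds

Middle frequency ranges lead to complex data, which Theorem 3 does not cover. For these ranges the loss is placed in the gain bound.

**Theorem 6.** Let

$$
Q=\begin{bmatrix}Q_0&g^*\\g&\rho\end{bmatrix},\qquad h=[\,0\ \ 1\,],\qquad Z=[\,Z_0\ \ 0\,],
$$

where $Q_0$ has size $\nu+1$ and $Z$ has interval structure. If $(Q,h,Z)$ passes the vertex test, then

$$
\big(Q+\varepsilon\,\mathrm{diag}(Q_0,\rho)+\mathcal D(\Delta),\ h,\ Z\big)
$$

passes the level-$k_\varepsilon$ test for some Hermitian $\Delta$.

**Proof of Theorem 6:** Otherwise, apply Lemma 4, with $Q'=Q$ in part (c). Let $H_0$ be the Gram matrix of $\xi_0,\dots,\xi_\nu$, and put $q=\mathrm{tr}(Q_0H_0)\ge0$. Lemma 4 and Theorem 2 give

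$$
\varepsilon(q+\rho)\le2(\psi-\phi)\le36W/L. \tag{12}
$$

The Schur complements of (2) at $\sigma$ and $-\sigma$ imply $|\sigma^TZ_0v|^2\le\rho\,v^*Q_0v$ for all $v$. Let $v$ be circular complex Gaussian with covariance $H_0$, and choose $\sigma$ as the sign vector of $\mathrm{Re}\,Z_0v$. Taking square roots and expectations yields

$$
W/\sqrt\pi\le\sqrt{\rho q}\le(q+\rho)/2 .
$$

Then (12) gives $\varepsilon\le18\sqrt\pi/L<32/L$, a contradiction. ∎

Now fix the order $m$, a monic Hurwitz polynomial $d_c$ of degree $N$, and ranges $\Omega_s,\Omega_t$. Take $\nu=N$. The positive realness condition for $\chi_\delta/d_c$ with a common Lyapunov matrix is the vertex test for

$$
\big(\mathrm{He}(d_c^T\chi_0)-\mathcal D(P),\ d_c,\ rZ\big), \tag{13}
$$

with $P$ real. Restriction to $d_c\xi=0$ shows that $P\succ0$. Restriction to $\chi_\delta\xi=0$ then gives quadratic stability.

The four gain conditions of [1] concern

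$$
g_1=d_c-\chi_\delta,\quad g_2=a_\delta x\quad\text{on }\Omega_s,\qquad
g_3=d_c-\chi_\delta,\quad g_4=b_\delta y\quad\text{on }\Omega_t .
$$

Write $g_i=g_i^c+r\delta^TZ_i$, and let $\Omega_i$ be the corresponding range. The conditions are the vertex tests for

$$
\left(\begin{bmatrix}\rho_id_c^Td_c-\mathcal D(P_i)-\mathcal B_{\Omega_i}(G_i)&(g_i^c)^T\\ g_i^c&\rho_i\end{bmatrix},\ [\,0\ \ 1\,],\ [\,rZ_i\ \ 0\,]\right), \tag{14}
$$

with $P_i$ Hermitian and $G_i\succ0$. They imply $|g_i/d_c|<\rho_i$ on $\Omega_i$. If $\rho_1,\rho_3<1$, the sensitivity is therefore below $\rho_2/(1-\rho_1)$ on $\Omega_s$, and the complementary sensitivity is below $\rho_4/(1-\rho_3)$ on $\Omega_t$.

**Theorem 7.** The five level-$k_\varepsilon$ tests for (13) and (14) are LMIs jointly in the controller and the auxiliary variables, and they imply the five vertex tests.

Conversely, suppose that a controller passes the vertex tests at radius $(1+\varepsilon)r$ with bounds $\rho_i$. Then the same controller passes the level-$k_\varepsilon$ tests at radius $r$ with bounds $(1+\varepsilon)\rho_i$. On low and high frequency ranges, $\rho_i$ need not be increased.

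**Proof of Theorem 7:** In each triple, $h$ is fixed and the other entries are affine in the variables. This proves the first statement, since (3) implies (2).

For the converse, apply Theorem 3(b) to (13) and absorb $\Delta$ into $P$. The same argument applies to (14) when $\Psi$ is real, after taking real parts of $P_i$ and $G_i$. Otherwise apply Theorem 6, and use $(1+\varepsilon)P_i-\Delta$ and $(1+\varepsilon)G_i$ as the new variables. ∎

**Remark 1.** Theorems 4, 5 and 7 compare (3) with conditions that use a common Lyapunov matrix. They do not remove the gap between quadratic stability and robust stability for constant parameters. They bound the size of the convex problem, not the bit complexity of solving it. The exponent 12 is not optimized, and $k_\varepsilon$ is too large to serve as a practical choice of level.

## V. Limits of vertex-free characterizations

The next theorem shows that Theorem 3(b) needs the interval structure. It also shows that the constant in Theorem 3(a) is sharp at every level.

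**Theorem 8.** For every $k\ge1$ and $0<R<\sqrt{\pi/2}$, there are real $Q,h,Z$ such that $(Q,h,RZ)$ passes the vertex test, while $(Q+\mathcal D(\Delta),h,Z)$ fails the level-$k$ test for every $\Delta$.

**Proof of Theorem 8:** Take $\ell=M^2$ independent standard Gaussian vectors $g_i\in\mathbb R^M$. The Chevet–Gordon inequality [22] gives

$$
\mathbb E\max_{\|\zeta\|=1}\sum_i|g_i^T\zeta|\le\ell\sqrt{2/\pi}+\sqrt{\ell M}.
$$

As $M\to\infty$, Gaussian tail bounds give $\|g_i\|/\sqrt M\to1$ and $g_a^Tg_b/M\to0$ for $a\ne b$, in probability and uniformly in the indices. With Markov's inequality, this yields unit vectors $v_i$, for large $M$, such that

$$
|v_a^Tv_b|\le k^{-2}\quad(a\ne b),\qquad
\frac{R\sqrt M}{\ell}\max_{\|\zeta\|=1}\sum_i|v_i^T\zeta|<1 .
$$

Let $H\succ0$ be a real stationary Gram matrix of size $M=\nu+1$. Put $Q=\mathrm{diag}(H^{-1}/M,1)$ and $h=[0\ \ 1]$, and let $Z$ have the rows $[v_i^TH^{-1/2}/\ell\ \ 0]$. The second inequality gives the vertex test.

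Now take $(\zeta,u)$ standard Gaussian, $\xi=(H^{1/2}\zeta,u)$ and $p_i=-v_i^T\zeta$. These are $k$-consistent: on any $k$ signs, use the density $1+\sum_{a<b}(v_a^Tv_b)\sigma_a\sigma_b$. The expectation of the form in (3) at $(\xi,p)$ is therefore at most $2-2=0$. ∎

The hardness proof starts from positive one-in-three satisfiability, which is NP-complete [23]. An instance is a list of triples of Boolean variables. It is satisfiable if some assignment makes exactly one variable true in each triple.

**Theorem 9.** An instance can be converted in polynomial time into $w\in\mathbb Q^n$, with $\|w\|_2=1$ and $0<w_i\le1/4$, such that the following hold.

(a) If the instance is satisfiable, some random sign vector has $\mathbb E\sigma\sigma^T=I$ and always satisfies $w^T\sigma=1$.

(b) If some random sign vector has $|\mathbb E\sigma_a\sigma_b|\le1/n$ for $a\ne b$ and $\Pr(|w^T\sigma|=1)\ge1/2$, then the instance is satisfiable.

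**Proof of Theorem 9:**

*Step 1: Hiding the assignment.* The extended binary Golay code has length 24, is self-dual, has minimum weight 8, and has all weights divisible by 4 [24]. Hence any seven coordinates of a uniform codeword are independent and uniform.

Represent a Boolean variable $v$ by the first 23 bits of a codeword whose last bit is $v$. These bits are constrained by 11 parity checks, and their sum is $-v$ modulo 4. A triple is satisfied exactly when one plus the sum of its 69 bits is divisible by 4.

Double the parity checks to make them congruences modulo 4. Write each bit as $(1+\sigma_i)/2$, and double all congruences. Finally, add $8\tau_c$ to congruence $c$, where $\tau_c$ is a new sign. The result is a system

$$
f_c\equiv0\pmod 8,\qquad c=1,\dots,J, \tag{15}
$$

in signs that will be called *core signs*. Each $f_c$ is affine with nonnegative integer coefficients, and $|f_c|\le148$. Every core sign occurs in some $f_c$.

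The system is solvable exactly when the instance is satisfiable. In that case, choose the codewords independently and uniformly given a satisfying assignment, and choose the $\tau_c$ uniformly. Every product of one, two or three distinct core signs then has mean zero.

*Step 2: One equation.* Fix a sufficiently large even absolute constant $C_1$. Choose distinct primes $q_c>256(C_1+2)J$ of polynomial magnitude. For each $c$, introduce a group of $M_c$ signs with sum $S_c$, where $M_c$ is even and $C_1q_c\le M_c<(C_1+2)q_c$. Introduce a last group of $M_0$ signs with sum $S_0$. Consider

$$
\sum_c\left(\frac{2(f_c+4S_c)}{q_c}+2\kappa_c\tau_c\right)+S_0=T_0, \tag{16}
$$

with integers $T_0$ and $0\le\kappa_c<q_c$. Moving the constants to the right gives $\sum_i\alpha_i\sigma_i+S_0=T$. The sum is over the signs outside the last group, and $\alpha_i>0$.

There is a bound $B\ge1$ on $\sum_i\alpha_i$, of polynomial magnitude, that holds for all permitted $M_c$ and $\kappa_c$. Choose $T_0$ so that $4B\le T<4B+1$.

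Next, make $T^2-\sum_i\alpha_i^2$ an integer. Modulo integers, it has a partial fraction expansion $\sum_cr_c/q_c^2$. Increasing $M_c$ by two subtracts $128/q_c^2$, so some permitted $M_c$ makes $q_c$ divide $r_c$.

The coefficient of $\tau_c$ is $16/q_c+2\kappa_c$. Increasing $\kappa_c$ by one therefore subtracts $64/q_c$ modulo integers, and some permitted $\kappa_c$ removes the remaining fraction. These choices do not affect the other primes.

Set $M_0=T^2-\sum_i\alpha_i^2$. Then $M_0\ge T^2-B^2\ge T+B$. Clearing the odd denominators shows that $M_0\equiv T_0\pmod2$.

Let $w$ consist of the numbers $\alpha_i/T$ and $M_0$ copies of $1/T$. It has the stated norm and bounds, and (16) reads $w^T\sigma=1$.

*Step 3: Proof of (b).* The correlation bound gives $\mathbb ES_c^2\le2M_c$. Hence

$$
\Pr(|S_c|\ge q_c/8\text{ for some }c\ge1)\le\sum_c128M_c/q_c^2<1/2 .
$$

After negating all signs if necessary, some outcome satisfies (16) and $|S_c|<q_c/8$ for every $c\ge1$. Equation (16) forces $q_c\mid f_c+4S_c$, while $|f_c+4S_c|<q_c$. Thus $f_c=-4S_c$. Since $S_c$ is even, (15) holds.

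*Step 4: Proof of (a).* Draw the core signs as in Step 1. Given them, draw the sums independently in the form

$$
S_c=2q_c(V_c+\beta),\qquad \beta=-f_c/(8q_c),\qquad V_c\in\{0,\pm1,\pm2\}.
$$

These values are even and lie in $[-M_c,M_c]$.

Put $\lambda=M_c/(4q_c^2)$. The first three conditional moments of $S_c$ equal $(0,M_c,0)$ if those of $V_c$ equal

$$
(-\beta,\ \lambda+\beta^2,\ -3\lambda\beta-\beta^3)=\lambda\big((0,1,0)+O(1/C_1)\big).
$$

The point $(0,1,0)$ is interior to the cone generated by $(v,v^2,v^3)$ for $v=\pm1,\pm2$. For large $C_1$, suitable nonnegative masses therefore exist. Their sum is at most $\lambda+\beta^2<1$, and the remaining mass is placed at zero.

Arrange the signs in each group uniformly given their sum. Every product of one, two or three distinct signs in a group then has conditional mean zero. Consequently, all such products of signs outside the last group have mean zero.

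Multiply this law by the positive density $1+\sum_i\alpha_i\sigma_i/T$. The signs remain pairwise orthogonal, and now $\mathbb E\sigma_i=\alpha_i/T$.

Define $S_0$ by (16). It has the parity of $M_0$, and $|S_0|\le T+B\le M_0$. Moreover,

$$
\mathbb E\sigma_iS_0=0,\qquad \mathbb ES_0^2=T^2-\sum_i\alpha_i^2=M_0 .
$$

Arranging the last group uniformly given $S_0$ makes all signs pairwise orthogonal. ∎

**Theorem 10.** Deciding whether a monic interval polynomial with rational endpoints is quadratically stable is coNP-hard, even when all its members have only real negative roots. Deciding whether (13) passes the vertex test for some $P$, with the controller and $d_c$ given, is also coNP-hard.

**Proof of Theorem 10:** Take $w=(w_0,\dots,w_{n-1})$ from Theorem 9, with a common denominator $D\ge\max(n+1,100)$ of polynomial bit length. Put $\theta=D^{-5}$, $\eta=\theta^4$, $r=1+\theta^2$, and

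$$
\chi_\delta=\eta^{n^2}s^n+\sum_{i<n}\eta^{i^2}(1+rw_i\delta_i)s^i,\qquad d_c=\chi_0 .
$$

Dividing by the leading coefficient changes neither question, and the data have polynomial bit length. The coefficients $c_i$ of each member are positive and satisfy $c_i^2>4c_{i-1}c_{i+1}$. This implies that all roots are real and negative [25].

For a real random vector $\xi$, put $v_i=\eta^{i^2}\xi_i$ and $\Sigma=\mathbb Evv^T$. Stationarity is equivalent to

$$
\Sigma_{ab}=\begin{cases}0,&a+b\text{ odd},\\(-1)^{(a-b)/2}\eta^{(a-b)^2/2}\Sigma_{cc},&a+b=2c.\end{cases} \tag{17}
$$

If the diagonal entries are at most one, the other entries are thus at most $\eta^2$ in modulus.

*A satisfiable instance excludes quadratic stability.* Take $\sigma$ from Theorem 9(a), and append an independent uniform sign. Put $\Lambda=\mathrm{diag}(w_0,\dots,w_{n-1},\theta^2/2)$. Let $\Sigma$ satisfy (17) and have the same diagonal as $\Lambda^2$.

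The matrix $\Gamma=\Lambda^{-1}\Sigma\Lambda^{-1}$ satisfies $\|\Gamma-I\|\le4D\theta^4<1$. Hence $v=\Lambda\Gamma^{1/2}\sigma$ has second moment $\Sigma$, and at every outcome

$$
\|v-\Lambda\sigma\|_1\le4D^2\theta^4\le\theta^2/8 .
$$

It follows that

$$
\Big|\sum_{i\le n}v_i\Big|\le1+\tfrac58\theta^2\le r(1-\theta^2/8)\le r\sum_{i<n}w_i|v_i| .
$$

Thus $E_0\xi\ne0$, and at every outcome some admissible $\delta$ satisfies $\chi_\delta\xi=0$. A common Lyapunov matrix would give $\xi^T\mathcal D(P)\xi<0$ at every outcome. This contradicts stationarity.

*Failure of the vertex test implies satisfiability.* Suppose that no $P$ passes the vertex test for (13). Separation gives one positive semidefinite matrix per vertex, not all zero. Regard them as the second moments of a random vector $\xi$ on disjoint events. After normalization, (17) holds, $\mathbb E\|v\|^2=1$, and

$$
\mathbb Eu^2\le r\,\mathbb E|u|\varrho,\qquad u=\sum_{i\le n}v_i,\qquad \varrho=\sum_{i<n}w_i|v_i|\le\|v\| .
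$$

By (17), $\mathbb Eu^2\ge1-\theta^2$. Therefore

$$
0\le\mathbb E(r\varrho-|u|)^2\le r^2\mathbb E\varrho^2-\mathbb Eu^2\le4\theta^2,\qquad
\mathbb E\varrho^2\ge1-3\theta^2 .
$$

Let $\sigma_i$ be the sign of $v_i$, with either choice at zero. The vector $\hat v=\varrho(w_0\sigma_0,\dots,w_{n-1}\sigma_{n-1},0)$ is an orthogonal projection of $v$, so $\mathbb E\|v-\hat v\|^2=1-\mathbb E\varrho^2\le4\theta^2$. Consequently,

$$
\big(\mathbb E\varrho^2(1-|w^T\sigma|)^2\big)^{1/2}\le\theta^2+2\theta+2\theta\sqrt{n+1}\le D\theta,
$$

and $|\mathbb E\hat v_a\hat v_b|\le\eta^2+4\theta\le5\theta$ for $a\ne b$.

Reweight the law by $\varrho^2/\mathbb E\varrho^2$. Since $w_i\ge1/D$ and $Dw^T\sigma$ is an integer, the new law satisfies

$$
\Pr(|w^T\sigma|\ne1)\le2D^4\theta^2<\tfrac12,\qquad
|\mathbb E\sigma_a\sigma_b|\le10D^2\theta\le1/n\quad(a\ne b).
$$

By Theorem 9(b), the instance is satisfiable.

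The vertex test for (13) implies quadratic stability. Both properties therefore hold exactly when the instance is unsatisfiable. ∎

**Remark 2.** The reduction uses exponentially small tolerances. It does not exclude a method whose size is polynomial in both $n$ and $1/\varepsilon$.

## VI. Illustrative example

Consider the nominally unstable plant

$$
\frac{1}{s^2+(6+4r\delta_1)s+(-1+4r\delta_0)}
$$

with the static gain $6$. Then $\chi_\delta=s^2+(6+4r\delta_1)s+(5+4r\delta_0)$.

*The quadratic margin is at most one.* At $r=1$, the vector $(1,1,-3)$ is annihilated by the member $s^2+2s+1$, and $(1,-3,-3)$ is annihilated by $s^2+2s+9$. With probabilities $3/4$ and $1/4$, they form a stationary random vector. As in Theorem 10, no common Lyapunov matrix exists.

*Level 2 certifies every $r<1$.* Take $P=\frac12\begin{bmatrix}5&1\\1&1\end{bmatrix}$ and the triple $(-\mathrm{He}(PA_0),e_2^TP,rZ)$. Put $u=\xi_0+\xi_1$. At $(\xi,p/2)$, the first matrix in (3) gives

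$$
\big(\xi_0-\xi_1+r(p_0-p_1)\big)^2+\big[4u^2+2ru(p_0+p_1)-r^2(p_0-p_1)^2\big].
$$

At $u=1$ and $p\in\{\pm1\}^2$, the square bracket takes the positive values $4\pm4r$ and $4-4r^2$. Subtracting from it a small multiple of $u^2+p_0^2+p_1^2$ gives a level-2 multiplier for which (3) is strict.

*Diagonal scalings stop earlier.* A feasible level-0 multiplier is also valid for complex parameters with $|\delta_i|\le1$. It therefore excludes $\chi_\delta(j)=0$ for all such parameters, which requires

$$
8r<|\chi_0(j)|=2\sqrt{13},\qquad\text{that is,}\qquad r<\sqrt{13}/4\approx0.901 .
$$

This holds for every central polynomial. At $r=0.95$, the loop is quadratically stable but the stability LMI of [1, Theorem 3] is infeasible. The necessity statement of that theorem therefore fails.

## VII. Conclusion

For SISO interval plants, the exponentially many vertex conditions for a common Lyapunov matrix can be replaced by a condition of polynomial size with any fixed relative loss. This gives near-optimal quadratic stabilization by a controller of order $n-1$. For a given central polynomial, it also gives a nearly lossless replacement for the vertex conditions of fixed-order sensitivity shaping. The exact problem is coNP-hard already for one interval polynomial. The best possible dependence of the size on the accuracy remains open.
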